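\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gph}{\mathrm{gph}\,}
\newcommand{\epi}{\mathrm{epi}\,}
\newcommand{\Span}{\mathrm{span}\,}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Areg}{\mathcal{A}_{\rm reg}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\zb}{\bar z}
\newcommand{\sss}{semismooth$^*$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\title{On the structure of semismooth* sets\\ and a Sard theorem for generalized equations}
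\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
{\bf Abstract.} The \sss{} Newton method of Gfrerer and Outrata for generalized equations in $\R^n$ rests on two hypotheses, semismoothness$^*$ and a regularity condition. We prove that the first implies the second, at all solutions for almost every right-hand side, whenever the graph has dimension at most $n$. For subdifferentials of functions with a \sss{} epigraph this bound is automatic. The reason is geometric: a closed set which is \sss{} at each of its points is a Lipschitz manifold on an open dense subset, and its Hausdorff dimension equals its topological dimension. We derive a Sard theorem for set-valued mappings which assumes no definability, stratification or Lipschitz property. Under strong semismoothness$^*$ it holds in one more dimension, and in all dimensions after almost every linear perturbation. These restrictions are sharp. As a further consequence, non-monotone variational inequalities admit probability-one homotopies without smoothing.

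{\bf Key words.} semismoothness$^*$, Sard theorem, generalized equation, Newton method, metric regularity, Hausdorff dimension.

{\bf AMS Subject classification.} 49J53, 58K05, 65K15, 28A75.
}

\section{Introduction}
Convergence theorems for nonsmooth Newton methods, such as that of Qi and Sun \cite{QiSun}, combine an approximation property, typically semismoothness \cite{Mif}, with a regularity condition at the solution. Gfrerer and Outrata \cite{GO} carried this scheme over to generalized equations (GEs) $y\in F(x)$ with $F:\R^n\tto\R^n$. Their approximation property, semismoothness$^*$, requires that the normals to the graph at a point $z$ be asymptotically orthogonal to the chord joining $z$ to the reference point. As a sufficient regularity condition they use strong metric regularity. This condition has since been relaxed \cite{GO22,BeMe} and a semilocal theory has been developed \cite{Rou}, but regularity has remained a separate hypothesis.

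For a $C^1$ equation it is hardly a separate hypothesis: by Sard's theorem, it holds at all solutions for almost every $y$. In variational analysis this fails already for increasing Lipschitz functions on the line. The standard remedy is to assume that the data are semialgebraic or, more generally, admit a Whitney stratification. One then has the Sard theorems of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS} and of Ioffe \cite{Io}. In the semialgebraic case, subdifferential graphs have dimension $n$ \cite{DL,DIL12} and critical points are generically regular \cite{DIL16}. Semismoothness appears in this theory as one of the consequences of tameness \cite{BDL,Jou}. It is much weaker than stratifiability: the union of two $C^\infty$ curves is always \sss{}, but need not have a locally finite stratification.

The aim of this paper is to show that a substantial part of tame geometry follows from semismoothness$^*$ alone. Call a closed set or a mapping \sss{} if it has this property at every point, and strongly \sss{} if the error in the defining estimate is quadratic. No uniformity with respect to the point is assumed. We prove the following.
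\begin{enumerate}
\item A \sss{} set is a Lipschitz manifold on an open dense subset. Its Hausdorff and topological dimensions are the same integer $d$. Outside a set of dimension at most $d-1$, its limiting normal cone is a subspace of codimension $d$ (Theorem \ref{ThStruct}).
\item If the epigraph of a function on $\R^n$ and its limiting or Clarke subdifferential are \sss{}, then the graph of this subdifferential has dimension at most $n$ (Theorem \ref{ThSubdiff}).
\item The critical values of $F:\R^n\tto\R^m$ form a null set if $F$ is \sss{} and $\dim\gph F\le m$, or if $F$ is strongly \sss{} and $\dim\gph F\le m+1$. In the strong case no dimension bound is needed after adding almost any linear mapping to $F$ (Theorem \ref{ThSard}).
\item If $F:\R^n\tto\R^n$ is \sss{} and $\dim\gph F\le n$, then for almost every $y$ the \sss{} Newton method is well defined and superlinearly convergent near every solution (Theorem \ref{ThNewton}). Strong metric regularity may nevertheless fail for a set of $y$ of positive measure.
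\end{enumerate}

The closest earlier result is due to Gfrerer and Outrata \cite{GO24}, see also \cite{Gf}: a \sss{} mapping whose graph is assumed to be a Lipschitz manifold is strictly proto-differentiable almost everywhere. For such mappings the first case of our Sard theorem can be deduced from their result and the area formula. Here the graph is only assumed to be closed. Other Sard theorems outside the tame setting concern d.c.\ functions in the plane \cite{PaZa} and continuous selections of smooth mappings \cite{BDDR}.

Several ideas in our proofs are classical. Sorting points by the number of independent normals is familiar from convex analysis \cite{Za,Al}, and was done for the proximal normals of arbitrary closed sets by Menne and Santilli \cite{MeSa}. Semismoothness$^*$ allows us to do it for the limiting normals, which govern both metric regularity and the Newton step. We also use Minty's parametrization \cite{Min} and the usual dimension count of transversality theory.

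Section 2 fixes the tools. The geometry of \sss{} sets is developed in Section 3, and Section 4 contains the Sard theorem together with examples showing its sharpness. Section 5 treats the local convergence of the Newton method and the global homotopy.

We write $\norm{\cdot}$ for the Euclidean and the operator norm, $\norm{\cdot}_F$ for the Frobenius norm, $[u]$ for the span of a vector $u$ and $P_W$ for the orthogonal projector onto a subspace $W$. Further, $\Hd^k$ is the Hausdorff measure and $\dim$ the Hausdorff dimension. A set is {\em countably $k$-rectifiable} if it is a countable union of Lipschitz images of subsets of $\R^k$. No exceptional null set is allowed here, and for $k=-1$ the set must be empty.

\section{Preliminaries}
All set-valued mappings in this paper have closed graphs. For a nonempty closed set $\Omega\subseteq\R^s$ and $z\in\Omega$ we denote by $T_\Omega(z)$, $\widehat N_\Omega(z)=T_\Omega(z)^\circ$ and $N_\Omega(z)$ the tangent, regular normal and limiting normal cone, cf.\ \cite{RW}. By the Mordukhovich criterion \cite[Theorem 9.43]{RW}, a mapping $F:\R^n\tto\R^m$ is metrically regular around $z\in\gph F$ if and only if
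\begin{equation}\label{EqMord}
N_{\gph F}(z)\cap(\{0\}\times\R^m)=\{0\}.
\end{equation}
Our basic objects are
\[
p(z,u):=\max\{|\skalp{z^*,u}|\mid z^*\in N_\Omega(z),\ \norm{z^*}\le1\},\qquad
L(z):=(\Span N_\Omega(z))^\perp,\qquad \nu(z):=\dim L(z).
\]
The function $p(z,\cdot)$ is a seminorm with kernel $L(z)$, and $p(z,u)\le\norm u$. Since $N_\Omega$ has a closed graph, $p$ is upper semicontinuous on $\Omega\times\R^s$.

\begin{definition}
The set $\Omega$ is {\em \sss{}} at $\zb\in\Omega$ if
\[p(z,z-\zb)=o(\norm{z-\zb})\quad\mbox{as }z\to\zb,\ z\in\Omega.\]
It is {\em strongly \sss{}} at $\zb$ if there is some $c>0$ with
\begin{equation}\label{EqStrong}
p(z,z-\zb)\le c\norm{z-\zb}^2\quad\forall z\in\Omega.
\end{equation}
If no point is mentioned, the property is required at every $\zb\in\Omega$, with $c$ depending on $\zb$. A mapping has one of these properties if its graph has.
\end{definition}

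The first notion is that of \cite{GO}, by \cite[Proposition 3.2]{GO}. Since $p(z,u)\le\norm u$, it suffices to check \eqref{EqStrong} near $\zb$. Both properties are invariant under linear isomorphisms. They pass to finite unions, because a limiting normal to the union is a limiting normal to one of its members.

\begin{lemma}\label{LemOpen}
Let $\zb\in\Omega$ and let $W$ be a subspace of dimension $k$ with $N_\Omega(\zb)\cap W=\{0\}$, for instance $W=L(\zb)$. Then there is some $\kappa>0$ such that for all $z\in\Omega$ near $\zb$ and all small $w\in W$ one can find $z'\in\Omega$ with
\[P_W(z'-z)=w,\qquad\norm{z'-z}\le\kappa\norm w.\]
In particular, $\Hd^k(\Omega\cap U)>0$ for every neighborhood $U$ of every such $z$.
\end{lemma}
\begin{proof}
Let $S:\R^s\tto W$ be the restriction of $P_W$ to $\Omega$. Its limiting coderivative at $\zb$ is $w^*\mapsto w^*+N_\Omega(\zb)$, so \eqref{EqMord} holds and $S$ is metrically regular. This is the first assertion. It implies that the Lipschitz image $P_W(\Omega\cap U)$ has interior points in $W$.
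\end{proof}

For a locally Lipschitz mapping $G$ we denote Clarke's generalized Jacobian by $JG$.

\begin{lemma}\label{LemLip}
Let $G:\R^n\to\R^m$ be locally Lipschitz and $\Omega=\gph G$.
\begin{enumerate}
\item[(i)] $L(x,G(x))=\{(u,v)\mid Cu=v\ \forall C\in JG(x)\}$. If this space has dimension $n$, then $G$ is strictly differentiable at $x$.
\item[(ii)] $G$ is strongly \sss{} at $(\xb,G(\xb))$ if and only if
\[\max_{C\in JG(x)}\norm{G(x)-G(\xb)-C(x-\xb)}=O(\norm{x-\xb}^2)\quad\mbox{as }x\to\xb.\]
\item[(iii)] Compositions of locally Lipschitz, strongly \sss{} mappings are strongly \sss{}.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Theorem 9.62]{RW}, the convex hull of $\{x^*\mid(x^*,-v^*)\in N_\Omega(x,G(x))\}$ is $\{C^Tv^*\mid C\in JG(x)\}$. If $l$ is a local Lipschitz constant, it follows that
\[p\big((x,G(x)),(u,v)\big)\le\max_{C\in JG(x)}\norm{Cu-v}\le\sqrt{1+l^2}\;p\big((x,G(x)),(u,v)\big).\]
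This gives (ii) and the formula in (i). If the dimension is $n$, then $JG(x)$ is a singleton, which implies strict differentiability \cite[Proposition 2.2.4]{Cl}. Finally, by \cite[Section 2.6]{Cl} every element of $J(G_2\circ G_1)(x)u$ is a convex combination of vectors $C_2C_1u$ with $C_1\in JG_1(x)$ and $C_2\in JG_2(G_1(x))$. Hence (iii) follows by applying (ii) to $G_2$ and to $G_1$.
\end{proof}

We need two classical results on mappings of class $C^{1,1}$.

\begin{theorem}\label{ThClassic}
\begin{enumerate}
\item[(i)] {\rm (Whitney extension, \cite[Chapter VI, Theorem 4]{St})} Let $S\subset\R^k$ be bounded and let $\psi:S\to\R^l$ and $D:S\to\R^{l\times k}$ satisfy, for some $c$ and all $t,t'\in S$,
\[\norm{\psi(t')-\psi(t)-D(t)(t'-t)}\le c\norm{t'-t}^2,\qquad\norm{D(t')-D(t)}\le c\norm{t'-t}.\]
Then $\psi$ has a $C^{1,1}$ extension to $\R^k$ with $\nabla\psi=D$ on $S$.
\item[(ii)] {\rm (Bates \cite{Ba})} The critical values of a $C^{1,1}$ mapping from $\R^{m+1}$ to $\R^m$ form a null set.
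\end{enumerate}
\end{theorem}

Finally, recall that the topological dimension never exceeds the Hausdorff dimension \cite[Chapter VII]{HW}, and that $\dim(X\times\R^l)=\dim X+l$ for nonempty Borel sets $X$ \cite[Chapter 8]{Ma}. If $X\subseteq\R^l\times\R^m$ and $\dim X\le l+k$ with $k\ge0$, then the section of $X$ over almost every point of $\R^l$ has dimension at most $k$ \cite[Theorem 7.7]{Ma}.

\section{On the structure of \sss{} sets}
Let $\Omega\subseteq\R^s$ be nonempty and closed, and put $\Omega_k:=\{z\in\Omega\mid\nu(z)=k\}$. For $j\in\mathbb N$, let $\Omega^j$ be the set of all $z\in\Omega$ with
\begin{equation}\label{EqNorms}
\dist(u,L(z))\le j\,p(z,u)\quad\forall u\in\R^s.
\end{equation}
Seminorms on $\R^s$ with the same kernel are equivalent, so the increasing sets $\Omega^j$ cover $\Omega$.

\begin{lemma}\label{LemStrata}
If $\Omega$ is \sss{}, then $\Omega_k$ is a countable union of sets $E$ with the following properties.
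\begin{enumerate}
\item[(i)] For every $z\in E$ one has $\dist(z'-z,L(z))=o(\norm{z'-z})$ as $z'\to z$ in $E$.
\item[(ii)] There is a subspace $W$ of dimension $k$ with $\norm{P_{L(z)}-P_W}\le\frac14$ for all $z\in E$, and $E=\{t+\psi(t)\mid t\in S\}$ for a bounded set $S\subset W$ and a Lipschitz mapping $\psi:S\to W^\perp$.
\end{enumerate}
In particular, $\Omega_k$ is countably $k$-rectifiable.
\end{lemma}
\begin{proof}
Put $E_j:=\Omega_k\cap\Omega^j$ and let $z_i\to z$ in $E_j$. For $u\in L(z)$, \eqref{EqNorms} and the upper semicontinuity of $p$ give
\[\limsup_{i\to\infty}\dist(u,L(z_i))\le j\,p(z,u)=0.\]
All these subspaces have dimension $k$, and therefore $P_{L(z_i)}\to P_{L(z)}$. Semismoothness$^*$ at $z$ yields
\[\dist(z_i-z,L(z_i))\le j\,p(z_i,z_i-z)=o(\norm{z_i-z}).\]
Hence (i) holds for $E_j$ and all its subsets.

Choose finitely many subspaces $W$ of dimension $k$ whose projectors form a $\frac14$-net among all orthogonal projectors of rank $k$. For each such $W$ and each $l\in\mathbb N$, consider the points $z\in E_j$ with $\norm{P_{L(z)}-P_W}\le\frac14$ and
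\[\dist(z'-z,L(z))\le\tfrac14\norm{z'-z}\quad\mbox{for all }z'\in E_j\mbox{ with }\norm{z'-z}\le1/l.\]
These sets cover $E_j$. Cut each of them into countably many parts $E$ of diameter at most $1/l$. For $z,z'\in E$ we get $\dist(z'-z,W)\le\frac12\norm{z'-z}$. Thus $P_W$ has a Lipschitz inverse on $E$, which proves (ii).
\end{proof}

Where $\nu$ is as large as the size of $\Omega$ permits, the set has a tangent plane.

\begin{lemma}\label{LemTop}
Let $\Omega$ be \sss{} at $\zb$, put $L:=L(\zb)$ and $d:=\nu(\zb)$, and assume that $\Hd^{d+1}(\Omega\cap U)=0$ for some neighborhood $U$ of $\zb$. Then
\begin{equation}\label{EqFlat}
T_\Omega(\zb)=L(\zb),\qquad\widehat N_\Omega(\zb)=N_\Omega(\zb)=L(\zb)^\perp.
\end{equation}
If $\Omega$ is even strongly \sss{} at $\zb$, then there is some $K>0$ with
\begin{equation}\label{EqQuad}
\dist(z-\zb,L)\le K\norm{z-\zb}^2\ \ \forall z\in\Omega,\qquad\dist(\zb+u,\Omega)\le K\norm u^2\ \ \forall u\in L.
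\end{equation}
\end{lemma}
\begin{proof}
We may take $\zb=0$. Assume that there are $z_i\to0$ in $\Omega\setminus\{0\}$ with $z_i/\norm{z_i}\to u\notin L$. The space $W:=L+[u]$ has dimension $d+1$. By Lemma \ref{LemOpen}, applied at $z_i$, for large $i$ there is a unit vector $z_i^*\in N_\Omega(z_i)\cap W$. Let $z^*\in W$ be a cluster point of these vectors. It is orthogonal to $L$, because it belongs to $N_\Omega(0)$, and it is orthogonal to $u$ by semismoothness$^*$. This is impossible for a unit vector of $W$. Hence $T_\Omega(0)\subseteq L$.

For small $u\in L$, Lemma \ref{LemOpen} provides $z(u)\in\Omega$ with
\begin{equation}\label{EqLift}
P_Lz(u)=u,\qquad\norm{z(u)}\le\kappa\norm u.
\end{equation}
Any cluster point of $z(\tau u)/\tau$ as $\tau\downarrow0$ lies in $T_\Omega(0)\subseteq L$ and projects onto $u$, so it equals $u$. Thus $T_\Omega(0)=L$, and $L^\perp=\widehat N_\Omega(0)\subseteq N_\Omega(0)\subseteq L^\perp$.

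Now let \eqref{EqStrong} hold. Fix $K>2c$ and a unit vector $e\in L^\perp$, and consider
\[h(z):=\frac{\skalp{e,z}}{\norm z}-K\norm z,\qquad z\ne0.\]
By \eqref{EqFlat}, $h(z)\to0$ as $z\to0$ in $\Omega$. Also $h(z)\le0$ for $\norm z\ge1/K$. If $h$ were positive somewhere on $\Omega\setminus\{0\}$, it would therefore attain its maximum over this set at some $z$ with $K\norm z<1$, and $z^*:=\nabla h(z)$ would belong to $\widehat N_\Omega(z)$. The first term of $h$ is homogeneous of degree zero and its gradient has norm at most $1/\norm z$. Hence $\skalp{z^*,z}=-K\norm z$ and $\norm{z^*}\le2/\norm z$, and \eqref{EqStrong} gives $K\le2c$, a contradiction. So $h\le0$ on $\Omega\setminus\{0\}$ for every $e$, which is the first estimate in \eqref{EqQuad}.

Together with \eqref{EqLift} it yields $\norm{z(u)-u}=\dist(z(u),L)\le K\kappa^2\norm u^2$ for small $u\in L$. Since $\dist(u,\Omega)\le\norm u$ for all $u$, the second estimate holds after enlarging $K$.
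\end{proof}

We call $z\in\Omega$ a {\em manifold point of dimension $k$} if, in suitable orthogonal coordinates, $\Omega$ coincides near $z$ with the graph of a Lipschitz mapping from $\R^k$ to $\R^{s-k}$.

\begin{theorem}\label{ThStruct}
Let $\Omega$ be \sss{}, let $U$ be an open set meeting $\Omega$, and put $d:=\max\{\nu(z)\mid z\in\Omega\cap U\}$.
\begin{enumerate}
\item[(i)] The manifold points form an open and dense subset of $\Omega$.
\item[(ii)] The Hausdorff dimension of $\Omega\cap U$, its topological dimension and the largest dimension of a manifold point in $U$ are all equal to $d$.
\item[(iii)] The relations \eqref{EqFlat} hold at every $\zb\in\Omega_d\cap U$. The rest of $\Omega\cap U$ is countably $(d-1)$-rectifiable.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Only the density needs a proof. For $j,l\in\mathbb N$ the set
\[C_{j,l}:=\{z'\in\Omega\mid p(z,z-z')\le\norm{z-z'}/j\ \mbox{ for all }z\in\Omega\mbox{ with }\norm{z-z'}<1/l\}\]
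is closed, because $p(z,\cdot)$ is continuous. For fixed $j$ these sets cover $\Omega$. By Baire's theorem, the union $O_j$ of their interiors relative to $\Omega$ is open and dense in $\Omega$. Further, an upper semicontinuous real function is continuous at all points of a residual set. Hence the points $\zb\in\bigcap_jO_j$ at which all functions $p(\cdot,u)$, $u\in\mathbb Q^s$, are continuous form a dense subset of $\Omega$. Fix such a point. Since $|p(z,u)-p(z,u')|\le\norm{u-u'}$, the function $p(\cdot,u)$ is continuous at $\zb$ for every $u\in\R^s$.

Let $z_i\ne z_i'$ both converge to $\zb$ in $\Omega$, with $u_i:=(z_i-z_i')/\norm{z_i-z_i'}\to u$. For every $j$ we have $p(z_i,u_i)\le1/j$ for large $i$, because $\zb\in O_j$. Consequently
\[p(\zb,u)=\lim_{i\to\infty}p(z_i,u)=\lim_{i\to\infty}p(z_i,u_i)=0,\]
that is, $u\in L:=L(\zb)$. By compactness of the unit sphere it follows that
\[\norm{P_{L^\perp}(z-z')}\le\norm{P_L(z-z')}\]
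for all $z,z'\in\Omega$ in some ball around $\zb$. In this ball $\Omega$ is thus the graph of a Lipschitz mapping defined on a subset of $L$. By Lemma \ref{LemOpen} this subset is a neighborhood of $P_L\zb$, and so $\zb$ is a manifold point.

(ii) Lemma \ref{LemStrata} gives $\dim(\Omega\cap U)\le d$. Take $\zb\in\Omega_d\cap U$ and, by (i), a manifold point $z\in U$ close to it. By Lemma \ref{LemOpen} with $W=L(\zb)$, every neighborhood of $z$ in $\Omega$ has positive measure $\Hd^d$. Hence $z$ has dimension at least $d$, and so exactly $d$. The topological dimension lies between the dimension of $z$ and the Hausdorff dimension.

(iii) This follows from (ii) and Lemmas \ref{LemTop} and \ref{LemStrata}.
\end{proof}

By (ii), the dimension of a \sss{} set is a topological invariant. The set in (i) need not have full measure.

\begin{example}\label{ExCantor}
Let $Z\subset\R$ be a Cantor set of positive measure and let $\psi\ge0$ be a $C^\infty$ function with zero set $Z$. Define $F:\R\tto\R$ by $F^{-1}(y):=\{y,y+\psi(y)\}$. Its graph is the union of two smooth curves, so it is strongly \sss{} and has dimension one. For $y\in Z$, every neighborhood of $(y,y)$ contains a closed loop of the graph. Hence $(y,y)$ is not a manifold point, and $F$ is not strongly metrically regular around it.\hfill$\triangle$
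\end{example}

Next we determine the dimension of the mappings which occur in variational and hemivariational inequalities. The inclusion \eqref{EqQ} below holds for both the limiting subdifferential $\partial\varphi$ and the Clarke subdifferential. With an indicator function $\varphi$ it covers normal cone mappings.

\begin{theorem}\label{ThSubdiff}
Let $\varphi:\R^n\to\R\cup\{\infty\}$ be proper and lower semicontinuous with a \sss{} epigraph. Let $Q:\R^n\tto\R^n$ be a \sss{} mapping such that
\begin{equation}\label{EqQ}
\varphi(x)<\infty\quad\mbox{and}\quad(v,-1)\in\Span N_{\epi\varphi}(x,\varphi(x))\qquad\forall(x,v)\in\gph Q.
\end{equation}
Then $\dim\gph Q\le n$. If $Q=\partial\varphi$, then every manifold point of $\gph Q$ has dimension $n$.
\end{theorem}
\begin{proof}
Consider a manifold point of $\gph Q$ of dimension $q$. By Theorem \ref{ThStruct}(ii), the first assertion follows once we show $q\le n$. Near this point, $\gph Q$ has a bi-Lipschitz graph parametrization $h$ defined on an open subset of $\R^q$. By Theorem \ref{ThStruct}(ii),(iii) and Lemma \ref{LemLip}(i), $h$ is strictly differentiable almost everywhere. Let $g$ be the $x$-component of $h$.

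We first straighten $g$. Among the points of strict differentiability of $g$ choose $t_0$ for which the rank $k$ of $\nabla g(t_0)$ is maximal. There are linear mappings $P:\R^n\to\R^k$ and $R:\R^q\to\R^{q-k}$ such that $\Theta(t):=(Pg(t),Rt)$ has a nonsingular strict derivative at $t_0$. By the inverse function theorem, $\Theta$ is a bi-Lipschitz homeomorphism of a neighborhood of $t_0$ onto a product $B_1\times B_2\subseteq\R^k\times\R^{q-k}$ of open balls. The Lipschitz mapping $\tilde g:=g\circ\Theta^{-1}$ satisfies $P\tilde g(a,b)=a$. Since $\Theta$ preserves null sets, at almost every $(a,b)$ we have
\[{\rm rank}\,\nabla\tilde g\le k,\qquad P\nabla_a\tilde g=Id,\qquad P\nabla_b\tilde g=0.\]
The first two relations show that $P$ is injective on the range of $\nabla\tilde g$, and then the third gives $\nabla_b\tilde g=0$. Hence $\tilde g(a,b)=:x_a$ does not depend on $b$.

For each $a\in B_1$, the mapping $b\mapsto h(\Theta^{-1}(a,b))$ is a bi-Lipschitz embedding of $B_2$ into $\{x_a\}\times Q(x_a)$. So the affine hull of $Q(x_a)$ has dimension at least $q-k$, and the vectors $(v,-1)$, $v\in Q(x_a)$, span a space of dimension at least $q-k+1$. By \eqref{EqQ}, the function $\nu$ of the set $\epi\varphi\subseteq\R^{n+1}$ satisfies
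\[\nu(x_a,\varphi(x_a))\le n-q+k.\]
By Lemma \ref{LemStrata}, the points $(x_a,\varphi(x_a))$, $a\in B_1$, form a set of dimension at most $n-q+k$. The linear mapping $(x,\alpha)\mapsto Px$ sends this set onto $B_1$. Thus $k\le n-q+k$, as required.

For the lower bound we use a proximal argument, cf.\ \cite{DIL12}. The pairs $(x',v')$ in which $v'$ is a proximal subgradient are dense in $\gph\partial\varphi$ \cite[Corollary 8.47]{RW}. For such a pair and large $\lambda$, the function
\[x\mapsto\varphi(x)+\tfrac\lambda2\norm x^2-\skalp{w,x}\]
with $w=w':=v'+\lambda x'$ has the unique minimizer $x'$ on a small closed ball around $x'$. As $w\to w'$, its minimizers $x_w$ on this ball tend to $x'$, and so $w-\lambda x_w\in\partial\varphi(x_w)$. Therefore $(x,v)\mapsto v+\lambda x$ maps every neighborhood of $(x',v')$ in $\gph\partial\varphi$ onto a neighborhood of $w'$. This excludes manifold points of dimension less than $n$.
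\end{proof}

In the case $Q=\partial\varphi$, the points where the tangent cone to the graph is an $n$-dimensional subspace are thus dense. In the language of \cite{GO22}, $\partial\varphi$ is an SCD mapping, although no prox-regularity has been assumed.

We close this section with two second-order properties.

\begin{proposition}\label{PropStrong}
Let $\Omega\subseteq\R^s$ be strongly \sss{} and $d:=\dim\Omega$.
\begin{enumerate}
\item[(i)] There are countably many $C^{1,1}$ mappings $h_i:\R^d\to\R^s$ such that every $z\in\Omega_d$ can be written as $z=h_i(t)$ with ${\rm Range}\,\nabla h_i(t)=L(z)$.
\item[(ii)] The set $\mathcal N:=\{(z,z^*)\mid z\in\Omega,\ z^*\in\Span N_\Omega(z)\}$ is countably $s$-rectifiable.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Lemmas \ref{LemStrata} and \ref{LemTop}, it suffices to treat a set $E\subseteq\Omega_d$ as in Lemma \ref{LemStrata} at all points of which \eqref{EqQuad} holds with the same $K$. Let $z\neq z'$ be points of $E$, put $r:=\norm{z'-z}$ and take $u\in L(z')$ with $\norm u=r$. A point $z''\in\Omega$ nearest to $z'+u$ satisfies $\norm{z''-z'-u}\le\min\{Kr^2,r\}$, and hence $\norm{z''-z}\le3r$. Thus
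\[\dist(u,L(z))\le Kr^2+\dist(z''-z,L(z))+\dist(z'-z,L(z))\le11Kr^2.\]
By homogeneity,
\begin{equation}\label{EqLipL}
\dist(u,L(z))\le11K\norm{z'-z}\,\norm u\quad\forall u\in L(z').
\end{equation}
Write $z=t+\psi(t)$ and $z'=t'+\psi(t')$. Since $\norm{P_{L(z)}-P_W}\le\frac14$, the space $L(z)$ is the graph of a linear mapping $D(t):W\to W^\perp$ of norm at most one. The linear mapping $u\mapsto P_{W^\perp}u-D(t)P_Wu$ vanishes on $L(z)$ and has norm at most $\sqrt2$, so that
\[\norm{P_{W^\perp}u-D(t)P_Wu}\le\sqrt2\,\dist(u,L(z)).\]
Apply this to $u=z'-z$ together with \eqref{EqQuad}, and to $u=w+D(t')w$, $w\in W$, together with \eqref{EqLipL}. As $\psi$ is Lipschitz, we obtain the two hypotheses of Theorem \ref{ThClassic}(i). With the resulting extension of $\psi$, the mapping $t\mapsto t+\psi(t)$ has the required properties on $E$.

(ii) Let $\mathcal N_j$ consist of all $(z,z^*)\in\mathcal N$ such that $z\in\Omega^j$, $\norm{z^*}\le j$, and \eqref{EqStrong} holds at the reference point $z$ with $c=j$. These sets cover $\mathcal N$. For $(z_1,z_1^*),(z_2,z_2^*)\in\mathcal N_j$ put $\Delta:=z_1-z_2$ and $\Delta^*:=z_1^*-z_2^*$. For $i=1,2$ we have
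\[|\skalp{z_i^*,\Delta}|\le j\,\dist(\Delta,L(z_i))\le j^2p(z_i,\Delta)\le j^3\norm\Delta^2,\]
where the last step uses \eqref{EqStrong} at the other point. With $\lambda:=5j^3$ it follows that
\[\norm{\lambda\Delta+\Delta^*}^2\ge(\lambda^2-4\lambda j^3)\norm\Delta^2+\norm{\Delta^*}^2\ge\norm\Delta^2+\norm{\Delta^*}^2.\]
Hence Minty's mapping $(z,z^*)\mapsto\lambda z+z^*\in\R^s$ has a Lipschitz inverse on $\mathcal N_j$.
\end{proof}

\section{A Sard theorem for \sss{} mappings}
\begin{definition}
Let $F:\R^n\tto\R^m$. A point $z\in\gph F$ is {\em non-degenerate} if
\[\Span N_{\gph F}(z)\cap(\{0\}\times\R^m)=\{0\}.\]
A vector $y$ is a {\em critical value} of $F$ if some point $(x,y)\in\gph F$ is degenerate.
\end{definition}

With $\pi(x,y):=y$, non-degeneracy means $\pi L(z)=\R^m$. By \eqref{EqMord} it implies metric regularity, so our critical values include those of \cite{Io}. For a smooth mapping they are the usual ones. For a constraint mapping $F(x)=g(x)-D$ we recover the non-degeneracy condition of \cite[Section 5]{GO}.

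\begin{theorem}\label{ThSard}
Let $F:\R^n\tto\R^m$.
\begin{enumerate}
\item[(i)] If $F$ is \sss{} and $\dim\gph F\le m$, then its critical values form a null set.
\item[(ii)] The same holds if $F$ is strongly \sss{} and $\dim\gph F\le m+1$.
\item[(iii)] If $F$ is strongly \sss{}, with a graph of any dimension, then for almost every $M\in\R^{m\times n}$ the critical values of $x\mapsto F(x)+Mx$ form a set of dimension at most $m-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Omega:=\gph F$. To prove (i) and (ii), we show for each $k$ that $\pi$ maps the degenerate points of $\Omega_k$ to a null set. By Theorem \ref{ThStruct}(ii), only $k\le\dim\Omega$ occurs. For $k<m$ the whole set $\pi\Omega_k$ is null by Lemma \ref{LemStrata}.

Let $k=m$ and let $E$, $W$, $S$, $\psi$ be as in Lemma \ref{LemStrata}. Extend $t\mapsto t+\psi(t)$ to a Lipschitz mapping $h$ on $W$. Outside a null set, every $t\in S$ is a point of differentiability of $h$ and a density point of the closure of $S$. For such a $t$, each $w\in W$ is a limit of quotients $(t_i-t)/\tau_i$ with $t_i\in S$ and $\tau_i\downarrow0$. Lemma \ref{LemStrata}(i) then gives $\nabla h(t)w\in L(h(t))$. If $h(t)$ is degenerate, $\nabla(\pi h)(t)$ is therefore singular. By the area formula, the Lipschitz mapping $\pi h$ between spaces of dimension $m$ sends the set where its derivative is singular to a null set. It also maps null sets to null sets. This settles the case $k=m$ and proves (i).

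The case $k=m+1$ occurs only in (ii), and then $k=\dim\Omega$. By Proposition \ref{PropStrong}(i), the image under $\pi$ of a degenerate point of $\Omega_k$ is a critical value of one of the countably many $C^{1,1}$ mappings $\pi h_i:\R^{m+1}\to\R^m$. Now (ii) follows from Theorem \ref{ThClassic}(ii).

(iii) The graph of the perturbed mapping is the image of $\Omega$ under the isomorphism $(x,y)\mapsto(x,y+Mx)$. Its point $(x,y+Mx)$ is therefore degenerate if and only if $(M^Tw,w)\in\Span N_\Omega(x,y)$ for some $w\ne0$. We can scale $w$ so that $w_i=1$ for some index $i$. With $\mathcal N$ from Proposition \ref{PropStrong}(ii), put
\[X_i:=\{(x,y,u,w)\in\mathcal N\mid w_i=1\}.\]
These sets are $\sigma$-compact, because $N_\Omega$ has a closed graph and each element of $\Span N_\Omega(z)$ is a linear combination of $n+m$ normals. The mapping $((z,z^*),\tau)\mapsto(z,e^\tau z^*)$ embeds $X_i\times\R$ into $\mathcal N$ and has a locally Lipschitz inverse. As $\dim\mathcal N\le n+m$, we obtain $\dim X_i\le n+m-1$.

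If $M^Tw=u$ and $w_i=1$, the rows of $M$ satisfy $M_i=u^T-\sum_{l\ne i}w_lM_l$. So the pair $(M,y+Mx)$ is a polynomial function of $(x,y,u,w)\in X_i$ and of the other $m-1$ rows. Consequently the pairs $(M,y')$ for which $y'$ is a critical value of the perturbed mapping form a set of dimension at most
\[(n+m-1)+(m-1)n=mn+(m-1).\]
Its section over almost every $M$ has dimension at most $m-1$.
\end{proof}

\begin{example}\label{ExSharp}
None of the hypotheses can be dropped, even for $m=1$.
\begin{enumerate}
\item Let $S\subset\R$ be a measurable set such that both $S$ and its complement meet every open interval in a set of positive measure, and let $\varphi$ be a primitive of the characteristic function of $S$. Then $\varphi$ is Lipschitz and strictly increasing, but $\varphi'=0$ on a dense set, so $\varphi$ is nowhere metrically regular. Thus (i) fails without semismoothness$^*$. The Clarke subdifferential of $\varphi$ has the two-dimensional \sss{} graph $\R\times[0,1]$. Hence the assumption on the epigraph in Theorem \ref{ThSubdiff} is needed as well.
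\item For $n\ge2$, Whitney \cite{Wh} constructed $C^{n-1}$ functions on $\R^n$ whose critical values contain an interval. The case $n=2$ shows that the bound on the dimension in (i) is sharp. The case $n=3$ shows the same for (ii), and also that the term $Mx$ is needed in (iii).
\item Buczolich \cite{Bu} constructed a $C^1$ function of two variables whose tangent planes fill an open subset of the space of all planes. Hence (iii) fails for mappings which are merely \sss{}.\hfill$\triangle$
\end{enumerate}
\end{example}

Applied to the inverse mapping, part (i) gives a Rademacher theorem without a Lipschitz assumption.

\begin{corollary}
Let $F:\R^n\tto\R^m$ be \sss{} with $\dim\gph F\le n$. Then for almost every $x$ and all $y\in F(x)$, the mapping $F$ has the Aubin property around $(x,y)$, and $T_{\gph F}(x,y)$ is the graph of a linear mapping. In particular, a continuous single-valued \sss{} mapping is strictly differentiable almost everywhere.
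\end{corollary}
\begin{proof}
If $x$ is not a critical value of $F^{-1}$, then $F^{-1}$ is metrically regular around $(y,x)$ and $L(x,y)$ projects onto $\R^n$. Hence $\nu(x,y)=n$ and Theorem \ref{ThStruct}(iii) applies. The graph of a continuous single-valued mapping is homeomorphic to $\R^n$, so it has dimension $n$ by Theorem \ref{ThStruct}(ii). For such a mapping the Aubin property is local Lipschitz continuity, and Lemma \ref{LemLip}(i) completes the proof.
\end{proof}

\section{Solving generalized equations}
Consider the GE
\begin{equation}\label{EqGE}
\yb\in F(x)
\end{equation}
with $F:\R^n\tto\R^n$. As in \cite{GO}, let $\Areg F(z)$ be the set of pairs $(A,B)$ of $n\times n$ matrices such that $A$ is nonsingular and every row of $(A\,\vdots\,{-B})$ belongs to $N_{\gph F}(z)$. The following is the method of \cite[Section 4]{GO}, with parameters $\beta\ge1$ and $\kappa>0$.

\begin{algorithm}[\sss{} Newton method]\label{Alg}\mbox{ }\\
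1. Choose $x^{(0)}$ and put $k:=0$.\\
2. If $x^{(k)}$ solves \eqref{EqGE}, stop.\\
3. Approximation step: take any $\hat z=(\hat x,\hat y)\in\gph F$ with $\norm{\hat z-(x^{(k)},\yb)}\le\beta\,\dist((x^{(k)},\yb),\gph F)$.\\
4. Newton step: take any $(A,B)\in\Areg F(\hat z)$ with $\norm{A^{-1}}\norm{(A\,\vdots\,B)}_F\le\kappa$ and put $x^{(k+1)}:=\hat x-A^{-1}B(\hat y-\yb)$.\\
5. Increase $k$ by one and return to 2.
\end{algorithm}

The role of the regularity hypothesis is to guarantee that step 4 can be carried out. Example \ref{ExCantor} shows that we cannot obtain this from strong metric regularity, as is done in \cite[Theorem 4.7]{GO}. The required normals come instead from the smallness of the graph.

\begin{proposition}\label{PropPairs}
Let $\Hd^{n+1}(\gph F)=0$ and let $F$ be metrically regular around $\zb\in\gph F$. Then there is some $\bar\kappa$ such that every $\hat z\in\gph F$ near $\zb$ admits a pair $(A,B)\in\Areg F(\hat z)$ with $\norm{A^{-1}}\norm{(A\,\vdots\,B)}_F\le\bar\kappa$.
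\end{proposition}
\begin{proof}
By \eqref{EqMord} and the closedness of the graph of $N_{\gph F}$, there is some $\mu$ such that $\norm{y^*}\le\mu\norm{x^*}$ whenever $(x^*,-y^*)\in N_{\gph F}(\hat z)$ and $\hat z$ is near $\zb$. Let $e_i$ be the $i$-th unit vector. The subspace $[e_i]\times\R^n$ has dimension $n+1$, so by Lemma \ref{LemOpen} it contains a nonzero element of $N_{\gph F}(\hat z)$. The first component of this element cannot vanish. After positive scaling it has the form $(\pm e_i,-y_i^*)$ with $\norm{y_i^*}\le\mu$. These $n$ normals yield a pair with $A={\rm diag}(\pm1)$, and we can take $\bar\kappa=\sqrt{n(1+\mu^2)}$.
\end{proof}

\begin{theorem}\label{ThNewton}
Let $F:\R^n\tto\R^n$ be \sss{} with $\dim\gph F\le n$. Then there is a null set $\mathcal E\subset\R^n$ such that for every $\yb\notin\mathcal E$ and every solution $\xb$ of \eqref{EqGE} the following statements hold.
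\begin{enumerate}
\item[(i)] The solution $\xb$ is isolated, and $F$ is metrically regular around $(\xb,\yb)$.
\item[(ii)] There is some $\bar\kappa$ such that, for all $\beta\ge1$ and $\kappa\ge\bar\kappa$, Algorithm \ref{Alg} started sufficiently close to $\xb$ is well defined. For all choices in steps 3 and 4 it stops at $\xb$ or converges to $\xb$ Q-superlinearly. The convergence is Q-quadratic if $F$ is strongly \sss{} at $(\xb,\yb)$.
\end{enumerate}
If only solutions in a given compact set are considered, then $\mathcal E$ can be chosen closed.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the closed set of points of $\gph F$ around which $F$ is not metrically regular. By Theorem \ref{ThSard}(i), $\mathcal E:=\pi\Sigma$ is a null set. For compact $X$, its subset $\pi(\Sigma\cap(X\times\R^n))$ is closed, which gives the last assertion.

Let $\yb\notin\mathcal E$ and $\zb:=(\xb,\yb)\in\gph F$, and take $\bar\kappa$ from Proposition \ref{PropPairs}. Step 3 yields $\norm{\hat z-\zb}\le(1+\beta)\norm{x^{(k)}-\xb}$, so step 4 can be carried out when $x^{(k)}$ is close to $\xb$. We now argue as in \cite[Proposition 4.3]{GO}. Each component of
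\[A(x^{(k+1)}-\xb)=A(\hat x-\xb)-B(\hat y-\yb)\]
is bounded in absolute value by $p(\hat z,\hat z-\zb)$ times the norm of the corresponding row of $(A\,\vdots\,B)$. Hence
\begin{equation}\label{EqStep}
\norm{x^{(k+1)}-\xb}\le\kappa\,p(\hat z,\hat z-\zb)=o(\norm{x^{(k)}-\xb}),
\end{equation}
with $O(\norm{x^{(k)}-\xb}^2)$ on the right in the strong case. Applied to a solution $x$ near $\xb$, steps 3 and 4 return $x$ itself, and \eqref{EqStep} forces $x=\xb$. This proves (i), and (ii) follows from \eqref{EqStep} by induction.
\end{proof}

\begin{corollary}
The conclusions of Theorem \ref{ThNewton} hold in each of the following cases.
\begin{enumerate}
\item[(i)] $F$ is \sss{} and $\Areg F(z)\ne\emptyset$ for all $z\in\gph F$.
\item[(ii)] $F$ is \sss{} and its graph is homeomorphic to a subset of $\R^n$.
\item[(iii)] $F=f+Q$, where $f$ is continuously differentiable and $Q$ is as in Theorem \ref{ThSubdiff}.
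\end{enumerate}
\end{corollary}
\begin{proof}
In case (i) there are $n$ linearly independent normals at each point, so $\nu\le n$. In case (ii) the topological dimension is at most $n$. In both cases Theorem \ref{ThStruct}(ii) gives $\dim\gph F\le n$. In case (iii), $F$ is \sss{} by \cite[Proposition 3.6]{GO}, and its graph is the image of $\gph Q$ under a $C^1$ diffeomorphism.
\end{proof}

By case (i), if the Newton step of a \sss{} mapping can be formed at every point of the graph, then the method converges locally superlinearly for almost all right-hand sides.

It remains to get close to a solution. For $C^2$ mappings, Chow, Mallet-Paret and Yorke \cite{CMY} showed that a homotopy curve leads from almost every starting point to the solution set. For nonsmooth problems their method has been combined with smoothing \cite{BiWa}. The additional dimension in Theorem \ref{ThSard}(ii) is exactly what their argument needs to work on the nonsmooth problem itself. Consider the GE
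\begin{equation}\label{EqVI}
0\in f(x)+Q(x),
\end{equation}
where $Q$ is maximal monotone with a bounded domain and $f:\R^n\to\R^n$ is locally Lipschitz, but not necessarily monotone. Its solutions are the fixed points of the bounded, locally Lipschitz mapping $T(x):=(Id+Q)^{-1}(x-f(x))$. Put
\[G(x,t):=x+t(x-T(x)),\qquad(x,t)\in\R^n\times\R.\]

\begin{theorem}\label{ThHomotopy}
Let $f$ and $Q$ be strongly \sss{}. Then the following statements hold for almost every $a\in\R^n$.
\begin{enumerate}
\item[(i)] For every $w\in G^{-1}(a)$ there is a linear functional $\ell$ on $\R^{n+1}$ such that all matrices in $J(G,\ell)(w)$ are nonsingular. Near $w$, the set $G^{-1}(a)$ is a Lipschitz arc parametrized by $\ell$.
\item[(ii)] The component of $G^{-1}(a)\cap\{t\ge0\}$ containing $(a,0)$ is a simple curve starting at $(a,0)$. Along it $t\to\infty$, $x$ stays bounded, and $\norm{x-T(x)}=O(1/t)$. In particular, all cluster points of $x$ solve \eqref{EqVI}.
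\end{enumerate}
\end{theorem}
\begin{proof}
The graph of $(Id+Q)^{-1}$ is the image of $\gph Q$ under a linear isomorphism. Hence $G$ is strongly \sss{} by Lemma \ref{LemLip}(ii),(iii). Its graph has dimension $n+1$, so by Theorem \ref{ThSard}(ii) almost every $a$ is not a critical value. Fix such an $a$.

(i) By non-degeneracy and Lemma \ref{LemLip}(i), there are $u_1,\dots,u_n\in\R^{n+1}$ with $Cu_i=e_i$ for all $C\in JG(w)$. Let $\ell\ne0$ vanish on these linearly independent vectors. Every $C\in JG(w)$ is injective on $\ker\ell$, which proves the nonsingularity. By Clarke's inverse function theorem \cite[Theorem 7.1.1]{Cl}, $(G,\ell)$ is a bi-Lipschitz homeomorphism near $w$.

(ii) The set $G^{-1}(a)$ meets $\{t=0\}$ only in $(a,0)$. There $JG(a,0)=\{(Id\,\vdots\,a-T(a))\}$, so we can take $\ell(x,t)=t$. Thus $G^{-1}(a)\cap\{t\ge0\}$ is a one-dimensional manifold with exactly one boundary point, and the component of this point is homeomorphic to $[0,\infty)$. Being closed, it eventually leaves every compact set. On it $x=(a+tT(x))/(1+t)$ is bounded. Hence $t\to\infty$, and $x-T(x)=(a-x)/t$.
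\end{proof}

By (i) and Lemma \ref{LemLip}(ii), the Newton iteration of \cite{QiSun} converges locally quadratically for the corrector equations $(G,\ell)=(a,\tau)$ at every point of the curve, including its kinks.

\section{Conclusion}
Semismoothness$^*$ was introduced to control the error of a Newton step at a single point. When it holds at every point, it also forces a manifold structure on a dense open set, an integer dimension and a Sard theorem. As a result, the regularity hypothesis of the \sss{} Newton method has the same status as the nonsingularity of the Jacobian in the smooth theory: it holds for almost all right-hand sides.

The results have limits. They say nothing about a prescribed degenerate right-hand side. In high dimensions they do not replace the Sard theorem for tame mappings, and by Example \ref{ExSharp} no hypothesis satisfied by all $C^2$ mappings could do so. Finally, Theorem \ref{ThHomotopy} provides the curve and its correctors, but not a step size rule for following it.

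{\small
\begin{thebibliography}{99}
\bibitem{Al} G. Alberti, On the structure of singular sets of convex functions, Calc. Var. Partial Differential Equations 2 (1994), 17--27.
\bibitem{BDDR} L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, Israel J. Math. 212 (2016), 757--790.
\bibitem{Ba} S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, Proc. Amer. Math. Soc. 117 (1993), 279--283.
\bibitem{BeMe} M. Benko, P. Mehlitz, Isolated calmness of perturbation mappings and superlinear convergence of Newton-type methods, J. Optim. Theory Appl. (2024).
\bibitem{BiWa} S. C. Billups, L. T. Watson, A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems, SIAM J. Optim. 12 (2002), 606--626.
\bibitem{BDL} J. Bolte, A. Daniilidis, A. S. Lewis, Tame functions are semismooth, Math. Program. 117 (2009), 5--19.
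\bibitem{BDLS} J. Bolte, A. Daniilidis, A. S. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556--572.
\bibitem{Bu} Z. Buczolich, Functions of two variables with large tangent plane sets, J. Math. Anal. Appl. 220 (1998), 562--570.
\bibitem{CMY} S.-N. Chow, J. Mallet-Paret, J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, Math. Comp. 32 (1978), 887--899.
\bibitem{Cl} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley, 1983.
\bibitem{DIL12} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, The dimension of semialgebraic subdifferential graphs, Nonlinear Anal. 75 (2012), 1231--1245.
\bibitem{DIL16} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016), 513--534.
\bibitem{DL} D. Drusvyatskiy, A. S. Lewis, Semi-algebraic functions have small subdifferentials, Math. Program. 140 (2013), 5--29.
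\bibitem{Gf} H. Gfrerer, On strict proto-differentiability of set-valued mappings, arXiv:2411.01346.
\bibitem{GO} H. Gfrerer, J. V. Outrata, On a semismooth* Newton method for solving generalized equations, SIAM J. Optim. 31 (2021), 489--517. Numbering as in arXiv:1904.09167.
\bibitem{GO22} H. Gfrerer, J. V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, J. Math. Anal. Appl. 508 (2022), 125895.
\bibitem{GO24} H. Gfrerer, J. V. Outrata, On the role of semismoothness in nonsmooth numerical analysis: Theory, arXiv:2405.14637.
\bibitem{HW} W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, 1941.
\bibitem{Io} A. D. Ioffe, Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale--Sard theorems, Proc. Amer. Math. Soc. 136 (2008), 3111--3119.
\bibitem{Jou} A. Jourani, Radiality and semismoothness, Control Cybernet. 36 (2007), 669--680.
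\bibitem{Ma} P. Mattila, Geometry of Sets and Measures in Euclidean Spaces, Cambridge University Press, 1995.
\bibitem{MeSa} U. Menne, M. Santilli, A geometric second-order-rectifiable stratification for closed subsets of Euclidean space, arXiv:1703.09561.
\bibitem{Mif} R. Mifflin, Semismooth and semiconvex functions in constrained optimization, SIAM J. Control Optim. 15 (1977), 959--972.
\bibitem{Min} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.
\bibitem{PaZa} D. Pavlica, L. Zaj\'{\i}\v{c}ek, Morse--Sard theorem for d.c.\ functions and mappings on $\R^2$, Indiana Univ. Math. J. 55 (2006), 1195--1207.
\bibitem{QiSun} L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993), 353--367.
\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, 1998.
\bibitem{Rou} T. Roubal, On semilocal convergence of a semismooth* Newton method, arXiv:2611.32177.
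\bibitem{St} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
\bibitem{Wh} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935), 514--517.
\bibitem{Za} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979), 340--348.
\end{thebibliography}
}
\end{document}
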